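\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,tcolorbox}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*),noitemsep}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ls}{\lambda^{\sharp}}
\newcommand{\lf}{\lambda^{\flat}}
\newcommand{\cC}{\mathcal{C}}

\title{\bf From Flattest to Sharpest: Reversing the Bias of Large-Step Gradient Descent in Quadratic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large step-sizes are commonly expected to push gradient descent toward flat minima. We show that in quadratic regression this bias reverses before training diverges. The setting is the two-layer quadratic network of Chen, Balasubramanian, Ghosal and Agrawalla, with orthogonal data but unequal positive outer weights. Let $\eta$ be the step-size and $\ls$ the sharpness of the sharpest global minimum. The flattening bias holds globally for $\eta\ls\le3\sqrt3-2$, and this constant is optimal: windows that select the sharpest minimum and windows that select the flattest both accumulate at it. If a stable minimum exists, gradient descent finds one for $\eta\ls\le10/3$, and this constant cannot be raised to $3.402$. In an explicit window starting at $4\sqrt2-2$, small random initialization leads with probability tending to one to a cycle around the sharpest minimum, however flat the other minima are. With twenty data points this failure covers all of $4\sqrt2-2<\eta\ls\le4$. It also occurs with equal outer weights on an open set of non-orthogonal datasets, and trajectory averaging does not remove it.
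\end{abstract}

\section{Introduction}

Gradient descent with step-size $\eta$ minimizes a loss $\ell$ by iterating $w\mapsto w-\eta\nabla\ell(w)$. The \emph{sharpness} of a minimizer is the top eigenvalue of its Hessian, and we call the minimizer \emph{stable} if this is at most $2/\eta$. An overparameterized model has a continuum of minimizers, of which only some may be stable. In the usual account, the iterates oscillate around an unstable minimizer, and the oscillation carries them to a flatter one. This mechanism underlies the catapult phase \citep{lewkowycz} and the main explanations of the edge of stability \citep{cohen,arora,damian}.

\citet{chen} gave a global description of large-step training for two-layer networks with quadratic activation. Each residual follows a cubic map, which passes through monotonic, catapult, periodic, chaotic and divergent phases as $\eta$ grows. Their reduction needs orthogonal data and equal outer weights. Under these two assumptions all global minimizers have the same sharpness, so gradient descent has no flatter minimizer to move to.

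If either assumption is dropped, the sharpness of the global minimizers ranges over an interval $[\lf,\ls]$. The usual account then suggests an improvement of their theorem: a bounded trajectory should move to flatter minimizers, and should typically converge whenever $\eta\lf\le2$. We determine how far this is true.

\begin{tcolorbox}[colback=blue!2,colframe=gray!10]
\textbf{Contribution 1.} For orthogonal data and positive outer weights, the flattening bias holds up to the \emph{exact} threshold $\eta\ls=3\sqrt3-2$. Just above it, in the limit of nearly equal weights, the bias changes direction infinitely often (Theorems~\ref{thm:flat} and~\ref{thm:flip}). The threshold up to which the existence of a stable minimizer guarantees convergence is strictly larger, and lies between $10/3$ and $3.402$.
\end{tcolorbox}

The reason for the reversal is that the direction of the drift depends on which cycle the residual follows. The cycle born at the edge of stability amplifies every flatter neuron. The chaotic phase contains another attracting cycle, which suppresses every flatter neuron.

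\begin{tcolorbox}[colback=blue!2,colframe=gray!10]
\textbf{Contribution 2.} In an explicit window of step-sizes, gradient descent from small random initialization is trapped around the \emph{sharpest} minimizers, for \emph{every} positive outer layer (Theorem~\ref{thm:trap}). Here $\eta\lf$ can be arbitrarily small. The trap also occurs in the equal-weight network of \citet{chen}, on an open set of datasets with arbitrarily small pairwise correlations (Corollary~\ref{cor:nonorth}).
\end{tcolorbox}

\subsection{Related works}

\textbf{Specific models.} Global flattening results are known for scalar linear networks \citep{chenbruna,kreisler}, and we measure sharpness along a trajectory as \citet{kreisler} do. \citet{hofmann} develops the cubic map of \citet{chen} further and shows that oscillations lead to flatter, more balanced parameters in several factored models. For the model $u^\top v$, \citet{liang} prove convergence from almost every point of an explicit region whenever $\eta\lf<2$. Our examples show that this does not extend to general quadratic forms.

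The one-sample model of Section~\ref{sec:map} and its gradient-flow invariants appear in \citet{agarwala}. For this model with label zero, \citet{meltzer} prove that the weight norm decreases in a range of large step-sizes. They observe convergence until $\eta$ times the initial curvature reaches $4$. By Theorem~\ref{thm:trap}, a positive label can prevent convergence at $3.402$.

\textbf{General results.} Sharpness reduction near a manifold of minimizers is analyzed by \citet{arora} and \citet{damian}. Local convergence to flat minimizers, or to period-2 orbits around the flattest ones, is proved by \citet{macdonald25} and \citet{macdonald26}. These results concern small oscillations, whereas our cycles have amplitude comparable to the label.

In the other direction, \citet{ziyin} show that minibatch noise can favor a sharp minimum. \citet{sanyal} report that large steps can give sharper solutions in diagonal linear networks. \citet{meng} construct logistic regression datasets on which a stable cycle coexists with the unique, stable minimizer. We know of no earlier proof that deterministic large-step oscillations select the sharpest point of a connected manifold of minimizers, or of a threshold for this reversal.

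\textbf{Dynamical systems.} The bifurcations of the scalar cubic map are classical \citep{may,rogers}, and we claim no novelty for its bifurcation values. Our subject is stability \emph{transverse} to the invariant lines that carry this map. That viewpoint is due to \citet{alexander} and \citet{ashwin}, among others. \citet{ly} use it to study riddled basins in network training. The classical theorems we need are stated in Appendix~\ref{app:aux}.

\section{Analyzing a cubic map with competing directions}\label{sec:map}

\textbf{Notations and definitions.} We write $F^t$ for the $t$-th iterate of a map $F$. The multiplier of a cycle of an interval map is the product of the derivatives along it. The cycle is \emph{attracting} if the multiplier has modulus less than $1$. Throughout, $0<a\le2$, $b=1+a$, and
\[
f_a(z)=(z+a)(1-z)^2-a,\qquad f_a'(z)=(1-z)(1-2a-3z).
\]
This is the cubic map of \citet{chen}, and it maps $[-a,2]$ into itself. All cycles of $f_a$ below lie in $(-a,2)$. Such a cycle $Z$ satisfies $\prod_{z\in Z}(1-z)^2=1$, because $f_a$ multiplies $z+a$ by $(1-z)^2$.

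Let $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_m)$, where $1=\sigma_1\ge\dots\ge\sigma_m>0$ and $\sigma_m<1$. Gradient descent with unit step on $L(w)=\frac14(w^\top\Sigma w-a)^2$ reads
\begin{equation}\label{eq:gd}
w^{(t+1)}_j=(1-\sigma_jz_t)\,w^{(t)}_j,\qquad z_t=s_t-a,\qquad s_t=\sum_j\sigma_j\big(w_j^{(t)}\big)^2 .
\end{equation}
In Section~\ref{sec:app}, the $\sigma_j$ will be normalized outer weights and $a$ will be proportional to the step-size. On the $j$-th coordinate axis, $\sigma_jz_t$ is an orbit of $f_{a\sigma_j}$. Different axes can therefore be in different phases.

The minimizers form the ellipsoid $w^\top\Sigma w=a$, and the sharpness at such a point is $2\norm{\Sigma w}^2$. Gradient flow from $w\ne0$ converges to the unique minimizer $\pi(w)$ on the curve $\{e^{\tau\Sigma}w:\tau\in\R\}$. The \emph{gradient flow solution sharpness} is the continuous function
\[
S(w)=2\norm{\Sigma\,\pi(w)}^2\in[2a\sigma_m,\,2a].
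\]
A stable minimizer exists exactly when $a\sigma_m\le1$.

\begin{definition}
A trajectory \emph{selects the flattest minimizers} if $S(w^{(t)})\to2a\sigma_m$. It \emph{selects the sharpest minimizers} if $S(w^{(t)})\to2a$.
\end{definition}

\textbf{Bifurcation analysis.} Put
\[
a_0=\tfrac{3\sqrt3}{2}-1\approx1.5981,\qquad
J=\Big(2\sqrt2-1,\ \tfrac12\sqrt{13+3\sqrt{41}}-1\Big)\approx(1.82843,\,1.83766).
\]
At $a=a_0$ the local maximum of $f_a$ equals $1$. The first theorem gives a range in which the expected behavior does occur.

\begin{theorem}\label{thm:flat}
For every $\Sigma$ and almost every $w^{(0)}$ with $z_0<2$, the following hold.
\begin{enumerate}
\item If $a\le a_0$, then $S(w^{(t)})$ is eventually non-increasing. The trajectory either converges to a stable minimizer or selects the flattest minimizers.
\item If $a\le5/3$ and a stable minimizer exists, then the trajectory converges to one.
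\end{enumerate}
In both cases $\limsup_{T\to\infty}\frac1T\sum_{t<T}z_t\le0$.
\end{theorem}

The next two theorems are the main results. The first shows that $a_0$ is optimal in (i), even for arbitrarily small departures from equal weights.

\begin{theorem}\label{thm:flip}
For every $a'>a_0$, the interval $(a_0,a')$ contains nonempty open intervals $I^+$ and $I^-$ with the following property. Let $a\in I^+\cup I^-$. For almost every $w^{(0)}$ with $\norm{w^{(0)}}^2<a+2$ there is $\varepsilon>0$ such that, for every $\Sigma$ with $1-\varepsilon<\sigma_m<1$,
\begin{enumerate}
\item the trajectory selects the sharpest minimizers if $a\in I^+$;
\item the trajectory selects the flattest minimizers if $a\in I^-$.
\end{enumerate}
\end{theorem}

For an initialization with any density on this ball, the stated outcome thus has probability tending to one as $\Sigma\to I$. This includes densities concentrated near a flattest minimizer. The second theorem removes the restriction on $\Sigma$.

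\begin{theorem}\label{thm:trap}
Let $w^{(0)}=\bar w+\delta\xi$, where $\xi$ has a density on $\R^m$ and $\bar w$ is either $0$ or a sharpest minimizer.
\begin{enumerate}
\item Let $a\in J$ and let $\Sigma$ be arbitrary. With probability tending to one as $\delta\downarrow0$, the trajectory selects the sharpest minimizers, and $z_t$ approaches the $2$-cycle $\{z_-,z_+\}$ formed by the roots of
\begin{equation}\label{eq:cycle}
z^2-(2-u)z-u=0,\qquad u=\tfrac12\big(b-\sqrt{b^2-8}\,\big).
\end{equation}
\item Let $\Sigma=\operatorname{diag}(1,0.58)$. For $a$ in a nonempty open subinterval of $(1.7,1.701)$, the same conclusion holds with a $3$-cycle.
\end{enumerate}
\end{theorem}

In (i), the sharpness $2a\sigma_m$ of the flattest minimizers may be arbitrarily small. In (ii) we have $a\sigma_m<1$, so $5/3$ cannot be replaced by $1.701$ in Theorem~\ref{thm:flat}(ii).

Three lemmas explain these results. The first concerns the gradient-flow invariants
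\[
V_j(w)=\frac{\log|w_j|}{\sigma_j}-\frac{\log|w_m|}{\sigma_m}.
\]
A step with residual $z$ lowers $V_j$ by $\varphi_z(\sigma_m)-\varphi_z(\sigma_j)$, where $\varphi_z(\sigma)=\sigma^{-1}\log|1-\sigma z|$. Let $\bar z=\max\{1,\,4b^3/27-a\}$.

\begin{lemma}\label{lem:lyap}
Suppose that $a\le a_0$, or that $a\le5/3$ and $a\sigma_m\le1$. Then $\sigma_m\bar z<1$. Moreover, there is $c>0$ such that $\varphi_z(\sigma_m)-\varphi_z(\sigma_j)\ge cz^2$ whenever $\sigma_j>\sigma_m$, $z\in[-a,\bar z]$ and $\sigma_jz\ne1$.
\end{lemma}

For nearly equal weights, the direction of the drift is set by one number attached to the cycle.

\begin{lemma}\label{lem:drift}
Let $1<a<2$, let $Z$ be an attracting cycle of $f_a$, and put $\Gamma(Z)=\sum_{z\in Z}z/(z-1)$. With the quantifiers of Theorem~\ref{thm:flip}, the trajectory selects the sharpest minimizers if $\Gamma(Z)>0$ and the flattest if $\Gamma(Z)<0$.
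\end{lemma}

\begin{lemma}\label{lem:cycles}
The map $f_a$ has the following attracting cycles.
\begin{enumerate}
\item There are cycles with $\Gamma>0$, and cycles with $\Gamma<0$, for values $a>a_0$ arbitrarily close to $a_0$.
\item For $a\in J$, the roots of \eqref{eq:cycle} form a cycle. Here $1.3<u<\sqrt2$, $-1<z_-<-0.84$, $1.5<z_+<2$ and $z_+-z_-<\sqrt6$.
\item For some $a\in(1.7,1.701)$ there is a $3$-cycle $Z$ with $0<\prod_{z\in Z}(1-0.58z)<0.85$.
\end{enumerate}
\end{lemma}

The familiar $2$-cycle born at $a=1$ consists of the roots of $z^2+(a-1)z+1-a$. Over one period it multiplies a coordinate of weight $\sigma\in(0,1)$ by $1+(a-1)\sigma(1-\sigma)>1$. For the cycle \eqref{eq:cycle} the factor is instead
\begin{equation}\label{eq:mult}
(1-\sigma z_-)(1-\sigma z_+)=1-(2-u)\sigma-u\sigma^2 .
\end{equation}
This decreases strictly from $1$ to $-1$ as $\sigma$ goes from $0$ to $1$. Hence every flatter coordinate contracts, which is why one window serves all $\Sigma$.

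\section{Applications to quadratic networks}\label{sec:app}

We use the normalization of \citet{chen}. The network and its loss are
\begin{equation}\label{eq:net}
\hat y(\mathbf U;X)=\frac1{\sqrt m\,d}\sum_{j=1}^mv_j(X^\top u_j)^2,\qquad
\ell(\mathbf U)=\frac1{2n}\sum_{i=1}^n\big(\hat y(\mathbf U;X_i)-y_i\big)^2 .
\end{equation}
The outer weights $v_1\ge\dots\ge v_m>0$ are fixed, the inputs are nonzero and the labels are positive. We train $\mathbf U=(u_1,\dots,u_m)\in\R^{d\times m}$. \emph{Small initialization} means independent $N(0,\delta^2)$ entries.

\subsection{Example 1: Unequal outer weights and orthogonal data}

Let the $X_i$ be orthogonal and let $v_m<v_1$. Define
\[
\sigma_j=\frac{v_j}{v_1},\qquad\kappa_i=\frac{2\eta v_1\norm{X_i}^2}{\sqrt m\,dn},\qquad a_i=\kappa_iy_i,\qquad
\mathbf w_i=\Big(\frac{\kappa_iv_1}{\sqrt m\,d}\Big)^{1/2}\mathbf U^\top X_i .
\]
Each $\mathbf w_i$ follows \eqref{eq:gd} with parameter $a_i$. The window $J$ is narrow, but convergence fails as soon as one $a_i$ lies in it.

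Call the data \emph{spread} if the numbers $y_i\norm{X_i}^2$, divided by their maximum, meet $(x,1.005x]$ for every $x\in[0.91,1)$. The twenty numbers $1.005^{-i}$, $0\le i\le19$, have this property. So do $n$ independent uniform variables on $[0,1]$, with probability tending to one as $n\to\infty$.

\begin{cor}\label{cor:orth}
In this setting $\eta\ls=2\max_ia_i$ and $\lf=(v_m/v_1)\ls$.
\begin{enumerate}
\item Suppose $\eta\ls\le10/3$ and $\eta\lf\le2$. Then gradient descent converges to a stable global minimizer from almost every initialization with $\kappa_i(\hat y(\mathbf U;X_i)-y_i)<2$ for all $i$.
\item Suppose the data are spread and $4\sqrt2-2<\eta\ls\le4$. From small initialization, with probability tending to one as $\delta\downarrow0$, the iterates are bounded and $\liminf_t\ell(\mathbf U^{(t)})>0$. On this event there is a data point $X_i$ such that $X_i^\top u_j^{(t)}\to0$ for every $j$ with $v_j<v_1$.
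\end{enumerate}
\end{cor}

\subsection{Example 2: Equal outer weights and non-orthogonal data}

The trap does not require the samples to decouple. Consider unit-step gradient descent on
\begin{equation}\label{eq:general}
L(w)=\frac14\sum_{i=1}^n(w^\top Q_iw-y_i)^2,\qquad Q_i\succeq0,\quad y_i>0,\quad A:=\sum_iy_iQ_i\succ0 .
\end{equation}
Let $a$ be the top eigenvalue of $A$, and let $E$ be its eigenspace. Call the model \emph{aligned} if some sphere $\{w\in E:\norm w=r\}$ consists of points of zero loss. These points have sharpness $2a$, the largest of any global minimizer (see Appendix~\ref{app:capture}). For $w\in E$ put $z(w)=a(\norm w^2/r^2-1)$.

\begin{theorem}\label{thm:general}
Suppose the model \eqref{eq:general} is aligned, $a\in J$, and all eigenvalues of $A$ on $E^\perp$ are at most $a/4$. Let $\cC=\{w\in E:z(w)\in\{z_-,z_+\}\}$, and let $\xi$ have a density.
\begin{enumerate}
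\item Let $\bar w\in E$ have norm $0$ or $r$. The trajectory from $\bar w+\delta\xi$ approaches $\cC$ with probability tending to one as $\delta\downarrow0$.
\item For every $\varepsilon>0$ there is $\delta_0>0$ with the following property. Change the symmetric matrices $Q_i$ and the labels $y_i$ by at most $\delta_0$, and let $0<\delta<\delta_0$. Then with probability at least $1-\varepsilon$, the trajectory from $\delta\xi$ eventually stays within distance $\varepsilon$ of $\cC$.
\end{enumerate}
\end{theorem}

The perturbed model in (ii) need not be aligned.

\begin{cor}\label{cor:nonorth}
In \eqref{eq:net}, let all $v_j=1$ and $m,d\ge n\ge2$. Let the labels be equal, and let the $X_i$ be unit vectors with pairwise inner product $\rho\in[3/(n+3),1)$. Then $\ls=(1+(n-1)\rho)\lf$.

Suppose $\eta\ls/2\in J$, and let $\varepsilon>0$. There are $\delta_0>0$ and an open neighborhood of the inputs, labels and step-size on which the following holds. From small initialization with $\delta<\delta_0$, with probability at least $1-\varepsilon$, the iterates are bounded and every training prediction has relative error above $40\%$ at all sufficiently large times.
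\end{cor}

For example, take $\rho=n^{-1/2}$ and let $n$ grow. Then the pairwise correlations and $\eta\lf$ both tend to zero. The per-sample parameters of \citet{chen} all equal $\eta\lf/2$, so for orthogonal inputs the same step-size would lie deep in their monotonic phase.

\subsection{Consequences for ergodic averaging}

\citet{chen} propose averaging the predictions along a non-convergent trajectory. The relative error of this average at a training point is the time average of $z_t/a$. In the ranges of Theorem~\ref{thm:flat}, the average never overshoots the label in the limit. On the cycle \eqref{eq:cycle}, it overshoots by the fraction $(2-u)/(2a)>0.15$. Averaging therefore leaves an error above $15\%$ on every trapped sample, even when a stable interpolating solution exists.

\section{Conclusion}

For quadratic networks with orthogonal data and a fixed positive outer layer, large steps favor flat minimizers up to $\eta\ls=3\sqrt3-2$, and this guarantee extends no further. Beyond it the attractor of the cubic map can reverse the bias. A bounded trajectory together with a very flat global minimizer then no longer implies convergence.

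Two questions remain open. We located the threshold for guaranteed convergence only within $[10/3,\,3.402]$. Also, our traps are attracting cycles inside the Li--Yorke chaotic phase, and we did not determine the direction of the bias on non-periodic attractors above $a_0$.

\appendix
\section{Proofs of main results}

In the variable $s=z+a$, the map $f_a$ becomes $g(s)=s(b-s)^2$. Its maximum on $[0,b]$ is $g(b/3)=4b^3/27$, which is at most $a+2$ for $a\le2$. From \eqref{eq:gd},
\begin{equation}\label{eq:inv}
s_t\le s_{t+1}\le g(s_t)\quad\text{if }z_t\le0,\qquad s_{t+1}\le s_t\quad\text{if }0\le z_t\le2 .
\end{equation}
Hence the bounded sets $\{z\le2\}$ and $\{z\le\bar z\}$ are forward invariant.

\subsection{Proof of Theorem~\ref{thm:flat}}

\begin{proof}[Proof of Lemma~\ref{lem:lyap}]
If $\sigma z<1$, then $\varphi_z(\sigma)=-\int_0^z(1-\sigma x)^{-1}dx$. So for $0<\sigma'<\sigma\le1$, $z\ge-a$ and $\sigma z<1$,
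\begin{equation}\label{eq:phi}
\varphi_z(\sigma')-\varphi_z(\sigma)=(\sigma-\sigma')\int_0^z\frac{x\,dx}{(1-\sigma x)(1-\sigma'x)}\ge\frac{(\sigma-\sigma')z^2}{2b^2}.
\end{equation}
If $a\le a_0$, then $\bar z=1$ and this proves the lemma.

Now let $a_0<a\le5/3$ and $\sigma_m\le1/a$. Both $\bar z$ and $\bar z/a$ increase with $a$. Evaluating at $a=5/3$ gives
\[
\bar z\le\tfrac{833}{729}<\tfrac87,\qquad \sigma_m\bar z\le\bar z/a\le\tfrac{833}{1215}<\tfrac{24}{35}.
\]
Only the case $\sigma_jz>1$ is not covered by \eqref{eq:phi}. In that case
\[
\varphi_z(\sigma_j)\le\log(\sigma_jz-1)<\log\tfrac17,\qquad
\varphi_z(\sigma_m)\ge\varphi_z(1/a)=a\log(1-z/a)\ge\tfrac53\log\tfrac{11}{35}.
\]
The second bound exceeds the first, because $11^5\cdot7^3=55240493>52521875=35^5$. Since $z$ is bounded, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
The Jacobian determinant of the update is a polynomial that is nonzero at the origin. Preimages of null sets are therefore null. We may thus assume that no $z_t$ and no coordinate $w_j^{(t)}$ ever vanishes.

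If $z_t>\bar z$ for all $t$, then $1<z_t\le z_0<2$ by \eqref{eq:inv}. All factors $|1-\sigma_jz_t|$ are then at most $\max\{1-\sigma_m,z_0-1\}<1$, so $s_t\to0$, a contradiction. Hence $z_t\le\bar z$ for all large $t$. By Lemma~\ref{lem:lyap}, each $V_j(w^{(t)})$ has a limit $V_j^\infty\in[-\infty,\infty)$; it is constant if $\sigma_j=\sigma_m$. We will use the identity
\begin{equation}\label{eq:wj}
|w_j|=|w_m|^{\sigma_j/\sigma_m}e^{\sigma_jV_j(w)}.
\end{equation}

\textbf{Case 1: $z_t\to0$.} Every limit point $x$ of $|w_m^{(t)}|$ solves $\sum_j\sigma_jx^{2\sigma_j/\sigma_m}e^{2\sigma_jV_j^\infty}=a$. The left side is strictly increasing in $x$, so $|w_m^{(t)}|$ converges. By \eqref{eq:wj}, so does every $|w_j^{(t)}|$. The signs are eventually constant, so $w^{(t)}$ converges to a minimizer $w^\infty$. Furthermore,
\[
z_{t+1}/z_t=1-2\norm{\Sigma w^{(t)}}^2+z_t\,(w^{(t)})^\top\Sigma^3w^{(t)}\longrightarrow1-S(w^\infty).
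\]
Since $0\ne z_t\to0$, this limit has modulus at most $1$. Thus $w^\infty$ is stable.

\textbf{Case 2: $z_t\not\to0$.} Then $\sum_tz_t^2=\infty$. For $\sigma_j>\sigma_m$, Lemma~\ref{lem:lyap} gives $V_j^\infty=-\infty$, and \eqref{eq:wj} gives $w_j^{(t)}/w_m^{(t)}\to0$. Consequently
\begin{equation}\label{eq:asym}
s_{t+1}=s_t\big((1-\sigma_mz_t)^2+o(1)\big).
\end{equation}
Since $\sigma_m\bar z<1$, the ratio $s_{t+1}/s_t$ is eventually bounded below by a positive constant. It is at least $1$ when $s_t\le a$. Hence $\liminf s_t>0$, and continuity of $S$ shows that the trajectory selects the flattest minimizers.

It also follows that $|w_m^{(t)}|$ is bounded away from zero. As $\log(1-\sigma_mz)\le-\sigma_mz$, the sums $\sum_{t<T}z_t$ are bounded above. This proves the last assertion of the theorem, which is trivial in Case 1.

\textbf{Case 2 is impossible if $\alpha:=a\sigma_m\le1$.} We use an enveloping argument in the style of \citet{cull}. By \eqref{eq:asym}, $x_t=\sigma_mz_t$ satisfies $x_{t+1}=f_\alpha(x_t)+o(1)$. Its set $\Omega$ of limit points is a compact subset of $(-\alpha,1)$ with $f_\alpha(\Omega)=\Omega$. Direct expansion gives
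\begin{align*}
f_\alpha(x)-x&=-x(2-x)(x+\alpha),\\
(1-x)(1-f_\alpha(x))-1&=-x(2-x)\big(1-(1-x)(x+\alpha)\big).
\end{align*}
The last factor is at least $x^2$ on $(-\alpha,1)$. So for $x\ne0$ in this interval, $1-f_\alpha(x)$ lies strictly between $1-x$ and $1/(1-x)$. Thus $W(x)=|\log(1-x)|$ satisfies $W(f_\alpha(x))<W(x)$. The maximum of $W$ on $\Omega$ is attained at some $f_\alpha(x)$ with $x\in\Omega$, which forces $x=0$. Hence $\Omega=\{0\}$, a contradiction. This proves (ii).

\textbf{Monotonicity for $a\le a_0$.} Consider a step $w\mapsto w'$ with $z<1$. Put $p_j=\sigma_j\pi(w)_j^2$ and $p_j'=\sigma_j\pi(w')_j^2$; both vectors sum to $a$. For some $\tau$ we have $p_j'=p_j\exp\big(2\sigma_j(\varphi_z(\sigma_j)+\tau)\big)$. By \eqref{eq:phi}, $\varphi_z$ is decreasing. So there is $\sigma_*$ such that $(\sigma_j-\sigma_*)(p_j'-p_j)\le0$ for all $j$. Therefore
\[
S(w')-S(w)=2\sum_j(\sigma_j-\sigma_*)(p_j'-p_j)\le0 .\qedhere
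\]
\end{proof}

\subsection{Construction of the cycles and proof of Theorem~\ref{thm:flip}}

The following standard fact also appears in \citet[Lemma 2]{chen}. We include a short derivation.

\begin{lemma}\label{lem:ae}
If $1<a<2$, an attracting cycle of $f_a$ attracts almost every point of $[-a,2]$.
\end{lemma}

\begin{proof}
The odd map $T(x)=x(b-x^2)$ preserves $[-\sqrt{a+2},\sqrt{a+2}]$ and satisfies $T(x)^2-a=f_a(x^2-a)$. The endpoints form a repelling $2$-cycle. The Schwarzian derivative of $T$ is $-6(b+6x^2)/(b-3x^2)^2<0$.

The given cycle lifts to an attracting cycle $O$ of $T$. By Theorem~\ref{thm:singer}, $O$ attracts one of the two critical points $\pm\sqrt{b/3}$. By symmetry $-O$ attracts the other. By the same theorem, every other cycle is repelling. The complement of the basin of $O\cup(-O)$ therefore satisfies the hypotheses of Theorem~\ref{thm:mane}, and is null.
\end{proof}

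\begin{proof}[Proof of Lemma~\ref{lem:drift}]
Write $Z=(\zeta_1,\dots,\zeta_p)$ in orbit order, and recall that $1\notin Z$. Since $Z$ is attracting, there are arbitrarily small closed intervals $U_k\subset(-a,2)$ around $\zeta_k$ with $f_a(U_k)\subset\operatorname{int}U_{k+1}$, indices modulo $p$. Choose them and $\varepsilon$ so small that, for all $x_k\in U_k$ and $\sigma\in[1-\varepsilon,1]$, we have $\sigma x_k\ne1$ and
\begin{equation}\label{eq:gamma}
\Big|\sum_{k=1}^p\frac{x_k}{\sigma x_k-1}-\Gamma(Z)\Big|\le\frac{|\Gamma(Z)|}2 .
\end{equation}

By Lemma~\ref{lem:ae}, we may assume that $Z$ attracts $\norm{w^{(0)}}^2-a$ and that this orbit avoids the point $1$. We may also assume that $w^{(0)}$ has no zero coordinate. If $\sigma_m>1-\varepsilon$, then $|z_t|\le2$ and $s_t\le4$ give
\[
\big|z_0-(\norm{w^{(0)}}^2-a)\big|\le4\varepsilon,\qquad|z_{t+1}-f_a(z_t)|\le48\varepsilon .
\]
Shrink $\varepsilon$, depending on $w^{(0)}$. Then $z_t$ enters $U_1$ without any factor $1-\sigma_jz_t$ vanishing, and visits the $U_k$ cyclically from then on.

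Over each later period, $\log|w_i/w_j|$ changes by
\[
\int_{\sigma_j}^{\sigma_i}\sum_t\frac{z_t}{\sigma z_t-1}\,d\sigma,
\]
where the sum runs over that period. If $\Gamma(Z)>0$, then \eqref{eq:gamma} gives $w_j^{(t)}/w_1^{(t)}\to0$ for all $\sigma_j<1$. If $\Gamma(Z)<0$, it gives $w_j^{(t)}/w_m^{(t)}\to0$ for all $\sigma_j>\sigma_m$. Since $s_t$ stays in a compact subset of $(0,\infty)$, continuity of $S$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cycles}]
Put $b_0=1+a_0$. For $b\in[b_0,3]$ define
\[
c=b/3,\qquad c_1=g(c)=4b^3/27,\qquad c_2=g(c_1).
\]
Any cycle of $g$ through the critical point $c$ has multiplier $0$. We have $c_2=0$ at $b=b_0$ and $c_2=4$ at $b=3$. For $b>b_0$ we have $c_1>b$ and $c_2>0$.

Let $h:[0,c_1]\to[0,c]$ be the inverse of $g$ on $[0,c]$; it depends continuously on $b$. Since $(b-s)^2\ge3$ on $[0,c]$, we have $0<h(s)\le s/3$ for $s>0$. Every point $s\le c$ has $z=s-a<0$, so it contributes a number in $(0,1)$ to $\Gamma$.

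\textbf{(i), positive sign.} For each $k\ge1$, the intermediate value theorem gives $b\in(b_0,3)$ with $c_2=h^k(c)$. Then $c,c_1,h^k(c),\dots,h(c)$ is a cycle. The point $c_1$ has $z>1$ and all the others have $z<0$. Every term of $\Gamma$ is therefore positive. Since $c_2\le3^{-k}$, these parameters tend to $b_0$.

\textbf{(i), negative sign.} Fix $k\ge1$, and let $\beta$ be the smallest $b\in(b_0,3)$ with $c_2=h^k(b)$. As before, $\beta$ exists and tends to $b_0$ as $k\to\infty$. For $b\in(b_0,\beta)$ we have $0<c_2<h^k(b)$. Hence $c_2,\dots,g^{k-1}(c_2)$ lie in $(0,c)$, and
\[
g^k(c_2)=b-\theta,\qquad\text{where $\theta=\theta(b)>0$ and $\theta\to0$ as $b\uparrow\beta$.}
\]
Fix $b'\in(b_0,\beta)$ such that $\theta<1$ on $[b',\beta]$. The next iterate $(b-\theta)\theta^2$ is positive at $b'$ and zero at $\beta$. So for every large $l$ there is $b\in(b',\beta)$ with $(b-\theta)\theta^2=h^l(c)$. At this parameter $\theta\le3^{-l/2}$, and
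\[
c,\ c_1,\ c_2,\dots,g^{k-1}(c_2),\ b-\theta,\ h^l(c),\dots,h(c)
\]
is a cycle. The contribution of $c_1$ to $\Gamma$ is bounded on $[b',\beta]$, say by $C$. The point $b-\theta$ has $z=1-\theta$ and contributes $1-1/\theta$. Hence $\Gamma\le C+k+l+2-3^{l/2}$, which is negative for large $l$.

\textbf{(ii).} By \eqref{eq:cycle}, $bu=u^2+2$ and $u<\sqrt2$. In the variable $x=1-z$, equation \eqref{eq:cycle} becomes $x^2-ux-1=0$. If $x$ is one root, then $x-1/x=u$ and the other root is $-1/x$. The map $f_a$ sends the first to the second exactly when $(b-x)x^2=b+1/x$. This is equivalent to $b(x-1/x)=x^2+x^{-2}$, that is, to $bu=u^2+2$. So the roots form a cycle.

Since $f_a'=x(3x-2b)$, the multiplier is
\[
9+6bu-4b^2=2u^2+5-16/u^2 .
\]
This increases with $u^2$, and lies in $(-1,1)$ exactly when $(\sqrt{41}-3)/2<u^2<2$. As $b^2=u^2+4+4/u^2$, that range corresponds to $8<b^2<(13+3\sqrt{41})/4$, which is $a\in J$. The stated bounds follow from $z_\pm=\frac12\big(2-u\pm\sqrt{u^2+4}\,\big)$.

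\textbf{(iii).} At $b=2.7$ we have $c_1=2.916$, $c_2=0.13604\ldots$ and $g(c_2)<0.895<c$. At $b=2.701$ we have $c_1=2.91924\ldots$, $c_2=0.13904\ldots$ and $g(c_2)>0.91>c$. So $c,c_1,c_2$ is a cycle for some intermediate $b$.

The quantities $c_1-b$ and $c_2$ increase with $b$. The three values of $z$ therefore lie in $[-0.801,-0.8]$, $[1.216,1.219]$ and $[-1.566,-1.56]$. The factors $1-0.58z$ are positive and smaller than $1.47$, $0.3$ and $1.91$ respectively. Their product is below $0.85$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flip}]
By the implicit function theorem, each cycle in Lemma~\ref{lem:cycles}(i) persists on an open interval of $a$, where it remains attracting and $\Gamma$ keeps its sign. Now apply Lemma~\ref{lem:drift}.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:trap} and the results in Section~\ref{sec:app}}\label{app:capture}

We first show that a trajectory started very close to an unstable fixed point leaves along the most expanded directions.

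\begin{lemma}\label{lem:escape}
Let $F_k\to F$ coefficientwise be polynomial self-maps of a Euclidean space, of bounded degree, that fix $0$. Suppose their derivatives $\Lambda_k\to\Lambda$ at $0$ are symmetric positive semidefinite, and $\mu=\norm\Lambda>1$. Let $V=\ker(\Lambda-\mu I)$. Suppose there is a polynomial $q$ with $F(xe)=q(x)e$ for all $x\in\R$ and all unit vectors $e\in V$. Define $\Psi(xe)=\psi(x)e$ on $V$, where $\psi$ is given by Theorem~\ref{thm:koenigs}.

Let $\delta_k\to0$ be positive. Then, along a subsequence, there are integers $N_k$ and a nonzero matrix $P$ with range in $V$ such that $F_k^{N_k}(\delta_k\xi)\to\Psi(P\xi)$ for every $\xi$.
\end{lemma}

\begin{proof}
Put $\mu_k=\norm{\Lambda_k}$ and $R_k=\Lambda_k/\mu_k$. We may assume $\inf_k\mu_k>1$ and $\delta_k<1$. Choose $N=N_k$ so that $\tau_k=\delta_k\mu_k^{N}\in[1,\mu_k)$. Pass to a subsequence along which $\tau_kR_k^{N}\to P$; then $\norm P\ge1$. Since $0\preceq R_k\preceq I$, we have $\norm{R_k^t(I-R_k)}\le1/t$. Hence $\Lambda P=\mu P$, and $\tau_kR_k^{N-j}\to P$ for each fixed $j$.

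Fix $\xi$ and let $K=1+\sup_k\tau_k\norm\xi$. Constants below may depend on $K$, but not on $k$, $t$ or $j$. Rescale the orbit by setting $\xi_t=\mu_k^{N-t}F_k^t(\mu_k^{-N}\xi_0)$, where $\xi_0=\tau_k\xi$. We have $F_k(w)=\Lambda_kw+O(\norm w^2)$ uniformly on bounded sets. Therefore
\[
\norm{\xi_{t+1}-R_k\xi_t}\le C\mu_k^{t-N}\qquad\text{whenever $t<N$ and $\norm{\xi_t}\le K+1$.}
\]
Sum this geometric series and use induction on $t$. For a sufficiently large constant $j_0$ we obtain
\begin{equation}\label{eq:rescaled}
\norm{\xi_t-R_k^t\xi_0}\le C'\mu_k^{t-N}\le1\qquad(0\le t\le N-j_0).
\end{equation}
This argument used only $\norm{\xi_0}\le K$.

Let $\Psi_j(v)=F^j(\mu^{-j}v)$. For $j\ge j_0$ we have $F_k^{N}(\delta_k\xi)=F_k^j(\mu_k^{-j}\xi_{N-j})$. By \eqref{eq:rescaled} this sequence is bounded, and each of its limit points has the form $\Psi_j(P\xi+e_j)$ with $\norm{e_j}\le C'\mu^{-j}$.

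The same estimate for $F$ gives $\norm{F^t(\mu^{-j}v)}=O(\mu^{t-j})$ for $\norm v\le K$ and $t\le j$; the last $j_0$ steps only change the constant. By the chain rule, $\norm{D\Psi_j(v)}\le\prod_{t<j}(1+O(\mu^{t-j}))=O(1)$. So the $\Psi_j$ are uniformly Lipschitz on this ball. Letting $j\to\infty$, every limit point equals $\lim_j\Psi_j(P\xi)=\Psi(P\xi)$.
\end{proof}

Now consider an aligned model \eqref{eq:general}, and let $F=\mathrm{id}-\nabla L$. For $w\in E$ we have $w^\top Q_iw=y_i\norm w^2/r^2$. Hence
\[
F(w)=(1-z(w))\,w,\qquad z(F(w))=f_a(z(w))\qquad(w\in E).
\]
For any point $w_*$ of zero loss, put $G=\sum_iQ_iw_*w_*^\top Q_i$. The Cauchy--Schwarz inequality $(x^\top Q_iw_*)^2\le y_i\,x^\top Q_ix$ gives $0\preceq G\preceq A$. The Hessian at $w_*$ is $2G$, so every global minimizer has sharpness at most $2a$.

Let $w_*\in E$ have norm $r$. Polarization gives $Ge=a\,w_*w_*^\top e/r^2$ for $e\in E$. Thus $w_*$ has sharpness $2a$, and $G$ preserves $E$ and $E^\perp$. At $w\in\R w_*$ with $z(w)=z$,
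\[
\nabla^2L(w)=\tfrac1a\big(zA+2(z+a)G\big).
\]
Let $H(z)$ be the restriction of this matrix to $E^\perp$. Then $DF(w)$ preserves the orthogonal splitting
\begin{equation}\label{eq:split}
\R w_*\ \oplus\ (E\cap w_*^\perp)\ \oplus\ E^\perp,
\end{equation}
and acts on the three parts as $1-2a-3z$, $1-z$ and $I-H(z)$ respectively.

\begin{lemma}\label{lem:capture}
Consider an aligned model with $1<a<2$, and an attracting cycle $Z=(\zeta_1,\dots,\zeta_p)$ of $f_a$. Suppose that $M=(I-H(\zeta_p))\cdots(I-H(\zeta_1))$ has spectral radius less than $1$ for every $w_*\in E$ of norm $r$. Then both conclusions of Theorem~\ref{thm:general} hold with $\cC=\{w\in E:z(w)\in Z\}$.
\end{lemma}

\begin{proof}
\textbf{Local attraction.} The set $\cC$ is a finite union of spheres in $E$. Since $\prod_k(1-\zeta_k)^2=1$, the map $F^{2p}$ fixes every point of $\cC$. The normal space of $\cC$ at a multiple of $w_*$ is $\R w_*\oplus E^\perp$, and $DF^{2p}$ preserves it by \eqref{eq:split}. On $\R w_*$ it acts by the square of the multiplier of $Z$. On $E^\perp$ it acts by the square of a cyclic rearrangement of the product $M$.

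So $DF^{2p}$ has spectral radius less than $1$ on each normal space. By compactness, there is a multiple $l$ of $2p$ such that $DF^l$ has norm at most $1/4$ on all of them. Taylor expansion at the nearest point of $\cC$ gives
\begin{equation}\label{eq:contract}
\operatorname{dist}(F^l(w),\cC)\le\tfrac12\operatorname{dist}(w,\cC)\qquad\text{for $w$ near $\cC$.}
\end{equation}
Hence the basin $\mathcal B=\{w:\operatorname{dist}(F^t(w),\cC)\to0\}$ is open. By Lemma~\ref{lem:ae}, it contains every $w\in E$ with $z(w)\in[-a,2]\setminus\mathcal N$, for some null set $\mathcal N$.

Given $\varepsilon>0$, take a small open distance-neighborhood $\mathcal U$ of $\cC$. We require that \eqref{eq:contract} hold on it, and that $\mathcal U$ and its first $l$ images lie within $\varepsilon/2$ of $\cC$. If $\tilde F$ is a cubic polynomial map close enough to $F$, then $\tilde F^l(\mathcal U)\subset\mathcal U$. Every $\tilde F$-orbit that enters $\mathcal U$ then stays within $\varepsilon$ of $\cC$.

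\textbf{Capture from the origin.} Suppose (ii) fails, or (i) fails with $\bar w=0$. Then there are update maps $F_k\to F$ and scales $\delta_k\to0$ whose failure probabilities are bounded away from zero. For (i) we take $F_k=F$.

We have $DF_k(0)\to I+A$, whose top eigenspace is $E$. So Lemma~\ref{lem:escape} applies, and along a subsequence $F_k^{N_k}(\delta_k\xi)\to\Psi(P\xi)\in E$. The number $z(\Psi(P\xi))$ lies in $[-a,2]$, because this interval is closed and invariant. It is a nonconstant real-analytic function of $\norm{P\xi}$, and $\norm{P\xi}$ has a density. Hence it almost surely avoids $\mathcal N$, and $\Psi(P\xi)\in\mathcal B$.

For such $\xi$, some $F^t(\Psi(P\xi))$ lies in $\mathcal U$. By continuity, $F_k^{N_k+t}(\delta_k\xi)\in\mathcal U$ for all large $k$. By dominated convergence the failure probabilities tend to zero, a contradiction.

\textbf{Capture from $\bar w=w_*$.} The derivative $DF(w_*)=I-2G$ has eigenvalue $1-2a<-1$ on $\R w_*$. Its eigenvalues on $w_*^\perp$ lie in $(1-2a,1]$. So Lemma~\ref{lem:escape} applies to $v\mapsto F^2(w_*+v)-w_*$, with $V=\R w_*$. The previous argument now goes through with the signed coordinate of $P\xi$ in place of $\norm{P\xi}$.
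\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trap}]
System \eqref{eq:gd} is the aligned model with $n=1$, $Q_1=\Sigma$, $y_1=a$, $E=\ker(I-\Sigma)$ and $r^2=a$. Its sharpest minimizers are exactly the points of $E$ of norm $r$. Here $G=w_*w_*^\top$ vanishes on $E^\perp$, so $H(z)=z\Sigma$ there. The eigenvalues of $M$ are therefore $\prod_{z\in Z}(1-\sigma_jz)$, for $\sigma_j<1$.

In case (i), they have modulus less than $1$ by Lemma~\ref{lem:cycles}(ii) and \eqref{eq:mult}. In case (ii), this follows from Lemma~\ref{lem:cycles}(iii), whose conclusion persists for nearby $a$. Apply Lemma~\ref{lem:capture}, and note that $S=2a$ on $\cC$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Write $H_\pm=H(z_\pm)$; these two matrices need not commute. On $E^\perp$ we have $0\preceq G\preceq A\preceq(a/4)I$ and $A\succ0$. Lemma~\ref{lem:cycles}(ii) gives
\begin{align*}
H_-&\preceq\tfrac12(z_-+a)I\prec I,\\
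H_++H_-&\succeq\tfrac{2-u}{a}A\succ0,\\
H_+-H_-&=\tfrac{z_+-z_-}{a}(A+2G)\preceq\tfrac{3\sqrt6}{4}I\prec2I .
\end{align*}
By the first line, $Y=I-H_-$ is positive definite. Hence $Y^{-1}\succeq2I-Y=I+H_-$. The other two lines then give
\[
-Y^{-1}\prec I-H_+\prec Y^{-1}.
\]
So $Y^{1/2}(I-H_+)Y^{1/2}$ has norm less than $1$. This matrix is similar to $M=(I-H_+)Y$, and Lemma~\ref{lem:capture} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:orth}]
The component of $\mathbf U$ orthogonal to the data never changes. With $e_i=\hat y(\mathbf U;X_i)-y_i$, one step multiplies $X_i^\top u_j$ by $1-\sigma_j\kappa_ie_i$. Also $\mathbf w_i^\top\Sigma\mathbf w_i-a_i=\kappa_ie_i$, so $\mathbf w_i$ follows \eqref{eq:gd}. At a global minimizer, the gradients of the $n$ predictions are orthogonal. The nonzero eigenvalues of $\eta\nabla^2\ell$ are therefore $2\norm{\Sigma\mathbf w_i}^2$, which gives the formulas for $\ls$ and $\lf$. Part (i) is Theorem~\ref{thm:flat}(ii), applied to each sample.

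For (ii), put $x=(2\sqrt2-1)/\max_ia_i\in[0.91,1)$. Since the data are spread, some $i$ satisfies
\[
2\sqrt2-1<a_i\le1.005\,(2\sqrt2-1)<1.8376 .
\]
Thus $a_i\in J$, and Theorem~\ref{thm:trap}(i) applies to $\mathbf w_i$. Boundedness follows from \eqref{eq:inv}, because every parameter is at most $2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nonorth}]
Restrict $\mathbf U$ to the span of the data. Identify this span with $\R^n$ by Gram--Schmidt, which depends continuously on the data and preserves the Gaussian initialization. Then $\eta\ell$ has the form \eqref{eq:general}, with $Q_i$ proportional to $X_iX_i^\top\otimes I_m$. If $y$ is the common label, then
\[
A=\gamma\sum_iX_iX_i^\top\otimes I_m,\qquad\gamma=\frac{2\eta y}{\sqrt m\,dn}.
\]
The top eigenvalue is $a=\gamma(1+(n-1)\rho)$, with eigenspace $E=\{\bar Xc^\top:c\in\R^m\}$, where $\bar X=\sum_iX_i$. The only other eigenvalue is $\gamma(1-\rho)$. It is at most $a/4$ because $\rho\ge3/(n+3)$. Since $X_i^\top\bar X$ is the same positive number for all $i$, the model is aligned, and $\eta\ls=2a$.

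At a global minimizer, let $\nu_i$ be the unit vector along $\mathbf U^\top X_i$. The nonzero eigenvalues of $\eta\nabla^2\ell$ are those of the $n\times n$ matrix with entries $2\gamma\,(X_i^\top X_k)(\nu_i^\top\nu_k)$. Its diagonal entries equal $2\gamma$. It equals $2\gamma I$ when the $\nu_i$ are orthogonal, which can be arranged because $m\ge n$ and the $X_i$ are linearly independent. Hence $\eta\lf=2\gamma$.

On $\cC$, every prediction has relative error $|z_\pm|/a>0.84/1.84>0.45$. Theorem~\ref{thm:general}(ii), with a sufficiently small $\varepsilon$, completes the proof.
\end{proof}

\section{Auxiliary results}\label{app:aux}

\begin{theorem}[{\citealp{singer}; \citealp[Section II.6]{dmvs}}]\label{thm:singer}
Let $T$ be a $C^3$ self-map of a compact interval. Suppose its Schwarzian derivative $T'''/T'-\frac32(T''/T')^2$ is negative wherever $T'\ne0$. Then every cycle whose multiplier has modulus at most $1$ attracts a critical point or an endpoint of the interval.
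\end{theorem}

\begin{theorem}[{\citealp{mane}; \citealp[Sections III.2 and III.5]{dmvs}}]\label{thm:mane}
Let $T$ be a $C^2$ self-map of a compact interval, and let $K$ be a compact set with $T(K)\subset K$. Suppose $K$ contains no critical point, and every cycle in $K$ has a multiplier of modulus greater than $1$. Then $K$ has Lebesgue measure zero.
\end{theorem}

\begin{theorem}[{Koenigs and Poincar\'e; see \citealp[Section 8]{milnor}}]\label{thm:koenigs}
Let $q$ be a polynomial with $q(0)=0$ and $q'(0)=\mu>1$. Then the iterates $q^j(\mu^{-j}x)$ converge, locally uniformly on $\mathbb C$, to an entire function $\psi$ with $\psi'(0)=1$.
\end{theorem}

\end{document}
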